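# Branching in Kidney Exchange: Worst-Case Sizes of Branch-and-Price Trees with Short Cycles and Long Chains

Claude

*Autonomous unpublished manuscript*

Kidney exchanges are commonly cleared by branch-and-price on the cycle formulation, with branching on single cycles and chains, on single arcs, or on subsets of the arcs that leave a node. These schemes have been compared by tree depth and by experiment. We compare them by the number of subproblems they need in the worst case when every branching decision is made optimally. Fix the cycle cap $K\ge2$, let the chain cap be $L\ge K$, let the pool size $n$ be at least a constant multiple of $L$, and maximize the number of transplants. We show that cycle branching and arc branching each need $2^{\Theta(n\log n)}$ subproblems, whereas subset branching needs $2^{\Theta(n\log L)}$. For the last upper bound, a subset may contain a donor's options of not donating and of ending a chain, and it need not be fractional. The bound is attained by an explicit depth-first rule. It extends to hierarchies of criteria that give a bounded number of distinct weight vectors to the options of each donor.

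*Keywords:* kidney exchange; branch-and-price; branching schemes; tree size; lower bounds

## 1. Introduction

A kidney exchange lets patients with willing but incompatible donors trade those donors. Transplants are arranged in cycles of at most $K$ pairs and in chains of at most $L$ participants, each chain starting with an unspecified donor. Cycles are short because their operations must take place at the same time. Chains may be much longer.

A standard way of clearing an exchange is branch-and-price on a formulation with one variable per cycle or chain. Abraham et al. (2007) branch on these variables. Glorie et al. (2014) observe that the resulting tree can be very deep, and they propose two alternatives: branching on a single arc, and dividing the out-arcs of a node into two subsets. The depth argument has been repeated since (e.g., Riascos-Álvarez et al. 2020). The experiments of Glorie et al. do not separate their two schemes: subsets do slightly better on Dutch data and single arcs do slightly better on U.S. data.

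The work done by branch-and-price depends on the size of the tree, however, and depth says little about size. In this paper we ask how many subproblems each of the three schemes needs in the worst case, and how the answer changes as chains get longer.

Known complexity results do not answer this question. Plaut et al. (2016) show that pricing long chains is NP-hard, which concerns the cost of a single subproblem. Xiao and Wang (2018) clear an exchange in time $O(2^nn^3)$, but their algorithm is not a branch-and-bound method. Exponential lower bounds on tree size go back to Jeroslow (1974). Dey et al. (2023) prove such bounds for arbitrary disjunctions, and Basu et al. (2022) show that the sparsity of the disjunctions can matter greatly. These bounds concern other formulations.

The closest precedent that we know is in proof complexity. Tree-like resolution refutes the pigeonhole principle in size $2^{\Theta(n\log n)}$ in the usual encoding (see Beyersdorff et al. 2010) and in size $2^{\Theta(n)}$ in the binary encoding (Dantchev et al. 2020). We borrow the ideas of halving an infeasible instance and of answering queries with a biased coin. The pigeonhole principle itself is refuted by its linear relaxation without branching. In contrast, our lower bounds must hold against the full column generation bound, and our upper bound must hold for every pool.

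Our contributions are the following.

1. We give a depth-first subset branching rule that maximizes the number of transplants in any pool with $L^{O(n)}$ subproblems, provided that $K\le L$. The rule treats not donating and ending a chain like out-arcs, and it may branch on subsets that are not fractional. It also handles four of the six Dutch criteria.
2. For each fixed $K$, we show that any mixture of cycle and arc branching needs $n^{\Omega(n)}$ subproblems on some pools.
3. For each fixed $K$, and for $n$ at least a constant multiple of $L$, we show that subset branching needs $L^{\Omega(n)}$ subproblems on some pools. Long chains therefore enlarge the tree even when pricing is free.

Section 2 defines the branching schemes. Section 3 presents the branching rule. Sections 4 and 5 prove the lower bounds for short cycles and for long chains, and Section 6 concludes.

## 2. A Model of Branching

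### 2.1. Problem Definition

Let $D=(N,A)$ be a loopless directed graph with $n$ nodes. Each node is either a patient–donor pair or an unspecified donor, and unspecified donors have no incoming arcs. Throughout, $2\le K\le L$.

**Definition 1.** A *column* is a cycle of $D$ with at most $K$ nodes, or a *chain*, which is a path of at most $L$ nodes that starts at an unspecified donor. An *exchange* is a set of disjoint columns.

The cycle formulation has the relaxation

$$\max\ \sum_c |c|\,x_c\qquad\text{s.t.}\quad \sum_{c\ni v}x_c\le1\ \ \forall v\in N,\qquad x\ge0. \tag{1}$$

**Definition 2.** The *options* of a node $v$ are its out-arcs and two further symbols, $\mathrm{end}_v$ and $\mathrm{idle}_v$. Their values in a solution $x$ are

$$x_a=\sum_{c\ni a}x_c,\qquad x_{\mathrm{end}_v}=\sum_{\text{chains }c\text{ ending at }v}x_c,\qquad x_{\mathrm{idle}_v}=1-\sum_{c\ni v}x_c.$$

The options of each node have total value one.

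### 2.2. Branching Schemes

**Definition 3.** A branching creates two subproblems by setting a quantity to 0 and to 1. The quantity is

- $x_c$ for a column $c$, in *cycle branching*;
- $x_a$ for an arc $a$, in *arc branching*;
- $\sum_{o\in S}x_o$ for a set $S$ of options of one node, in *subset branching*.

Subset branching is branching on a special ordered set (Beale and Tomlin 1970). One child *bans* the options in $S$. The other *enforces* $S$, which is the same as banning the node's other options. Banning an option deletes an arc, forbids chains to end at a node, or turns a row of (1) into an equality.

The subset scheme of Glorie et al. (2014) divides only the out-arcs and keeps $\mathrm{end}_v$ and $\mathrm{idle}_v$ in both children. Assigning these two options to one side only shrinks the subproblems. Our lower bounds for subset branching therefore apply to their scheme too.

**Definition 4.** A finite branching tree *clears* an instance if, at every leaf, the relaxation is infeasible or has value at most the integer optimum. Its *size* is its number of subproblems. For each scheme, $T(n,K,L)$ is the maximum, over pools with $n$ nodes, of the smallest size of a clearing tree for objective (1).

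We call a subproblem *feasible* if its relaxation is feasible. As in Dey et al. (2023), a branching need not cut off the current fractional solution. Our lower bounds exhibit fractional solutions that exceed the integer optimum by at least one, so they remain valid if bounds are rounded down.

## 3. Recursive Solution Approach

The rule first fixes the objective value and then divides the remaining feasibility problem into independent parts. Whenever a set $S$ contains none or all of a node's remaining options, we skip the branching and take the forced outcome. Every branching then bans an option in both children, so the tree has depth at most $n(n+1)$.

### 3.1. Fixing the Objective

Consider a hierarchy of criteria $f_i(x)=\sum_o w_{i,o}x_o$. As in Glorie et al. (2014), the $i$th program maximizes $f_i$ subject to propagation constraints that keep the earlier criteria at their optimal values.

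**Definition 5.** The hierarchy has *$q$ classes* if the options of each node carry at most $q$ distinct weight vectors $(w_{i,o})_i$.

Objective (1) has two classes. The Dutch criteria on the number of transplants, blood type–identical transplants, match probability, and waiting time together have four: idle, end, identical arcs, and other arcs. We make no claim about the two logistical Dutch criteria.

Group the options of each node by weight vector, with $\mathrm{end}_v$ and $\mathrm{idle}_v$ in groups of their own. Branch on each node in turn until only one of its groups remains. This takes at most $2(q+2)^n$ subproblems.

Below each resulting subproblem, all criteria are constant on the relaxation. The propagation constraints are thus either redundant or violated. It suffices to find one integral solution there, or to reach infeasibility in every branch.

Fix such a feasible subproblem, and let $Z$ be the set of nodes that are not idle. A column is *allowed* if it lies in $Z$ and uses no banned option. The relaxation asks for weights on allowed columns that cover each node of $Z$ exactly once.

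**Definition 6.** A set $P\subseteq Z$ is a *piece* if every allowed column lies in $P$ or is disjoint from $P$.

A piece remains a piece after further branching. The relaxation separates into a system on $P$ and a system on $Z\setminus P$, and branching on nodes of $P$ changes only the first.

### 3.2. Splitting a Piece

**Lemma 1.** *Let $P$ be a piece with $p>4L$ nodes. There is a subset branching tree of size $L^{O(p)}$, branching only on nodes of $P$, such that at each feasible leaf $P$ is partitioned into two pieces of at most $3p/4$ nodes.*

*Proof.* List the nodes of $P$, starting with those whose remaining option is $\mathrm{end}$. Let $b=\lfloor p/(4L)\rfloor$ and $W=\emptyset$. While $|W|<p/4$, perform the following *pass*, abandoning any subproblem that is infeasible.

Let $F_0$ consist of the first $b$ nodes of $P\setminus W$, which we call *seeds*. For $j=0,1,\dots$, and as long as $F_j\neq\emptyset$, perform a *round*:

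1. Add $F_j$ to $W$.
2. For each $v\in P\setminus W$, branch on the set of arcs from $v$ to $F_j$.
3. Let $F_{j+1}$ be the set of nodes for which this set was enforced.

Each node of $F_{j+1}$ sends one unit into $F_j$, so feasibility implies $|F_{j+1}|\le|F_j|$. An allowed column through a node of $F_L$ would meet all of $F_L,\dots,F_0$, so feasibility also implies $F_L=\emptyset$. A pass therefore has at most $L$ rounds and adds between $b$ and $bL\le p/4$ nodes. Since $b\ge p/(8L)$, there are at most $2L$ passes, and at the end $p/4\le|W|<p/2$.

A subproblem is determined by its depth and by the round, if any, in which each node had its set enforced. The size is thus at most $(2L^2p+1)(2L^2+1)^p=L^{O(p)}$.

It remains to show that $W$ is a piece. All arcs from $P\setminus W$ to $W$ are banned. Hence an allowed cycle that meets $W$ lies in $W$. An allowed chain that meets $W$ without lying in it must leave $W$ and end in $P\setminus W$. By the order of the list, every seed then has $\mathrm{end}$ as its only option. Every other node of $W$ has only arcs into $W$ left. So the chain cannot leave $W$, a contradiction. □

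### 3.3. The Search

Table 1 gives a procedure that is called at a feasible subproblem with a piece $P$. It closes infeasible subproblems as it meets them. It *succeeds* on reaching a feasible subproblem in which every node of $P$ has one option left, and it *fails* if it closes all its subproblems.

**Table 1. Procedure SOLVE$(P)$**

| Step | Action |
|---|---|
| 0 | If $P$ has at most $4L$ nodes, take each node of $P$ that is not a chain end and branch on its arcs into $P$, one at a time, until one is enforced. Search this tree depth-first. Succeed at the first feasible leaf, and fail if there is none. |
| 1 | Otherwise, search the tree of Lemma 1 depth-first. At each feasible leaf, with pieces $P_1$ and $P_2$, perform Steps 2–4. Fail when no leaf remains. |
| 2 | Call SOLVE$(P_1)$. If it fails, go to the next leaf. |
| 3 | Call SOLVE$(P_2)$ at the subproblem where Step 2 succeeded. If this call succeeds, succeed. |
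| 4 | Otherwise, call SOLVE$(P_2)$ at every feasible subproblem that Step 2 left open, and go to the next leaf. |

The recursion resembles the divide-and-conquer method of Gurevich and Shelah (1987). Step 4 returns to the part that has just failed, as in last-conflict search (Lecoutre et al. 2009). It prevents the tree sizes of the two pieces from multiplying.

**Theorem 1.** *Each program in a hierarchy with $q$ classes is cleared by a subset branching tree of size $(qL)^{O(n)}$. Apart from solving relaxations, the tree is generated depth-first in polynomial time per subproblem and polynomial space.*

*Proof.* When SOLVE$(P)$ succeeds, each node of $P$ has one option. An allowed chain in $P$ is then the only allowed column through its first node, and an allowed cycle in $P$ is the only allowed column through any of its nodes. The solution is therefore integral on $P$.

When SOLVE$(P)$ fails, the system on $P$ has no integral solution, because the system outside $P$ was feasible and has not changed. Step 2 does not change the system on $P_2$. Hence, after a failure in Step 3, every call in Step 4 fails as well, and nothing is left open below that leaf.

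By induction, the subproblems left open by a successful call are children of subproblems on one path. There are at most $n(n+1)$ of them. Let $t(p)$ be the largest number of subproblems created for a piece with at most $p$ nodes. Step 0 creates at most $2p^p\le2(4L)^p$. For an absolute constant $c$ we obtain

$$t(p)\le L^{cp}\bigl(1+(n^2+n+2)\,t(3p/4)\bigr).$$

The exponents form a geometric series and the recursion has depth $O(\log n)$. Thus $t(n)\le L^{O(n)}n^{O(\log n)}=L^{O(n)}$.

We call SOLVE$(Z)$ at each feasible subproblem produced in §3.1. If it succeeds, the integral solution found has the same value as every feasible subproblem left open, so these are pruned. The time and space claims follow from Table 1 and the proof of Lemma 1. □

## 4. Hard Pools with Short Cycles

Fix $K$, and let $g$ be the smallest odd integer greater than $K$. Let $s$ be the largest odd integer with $gs\le n$. Form an undirected graph $B$ with parts $V_1,\dots,V_g$ of size $s$, joining all nodes in cyclically consecutive parts. Replace each edge by two opposite arcs, and add isolated pairs to reach $n$ nodes. There are no unspecified donors.

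Every cycle of length at most $K$ is even, and $gs$ is odd. The integer optimum is therefore at most $gs-1$. A fractional perfect matching of $B$, placed on the 2-cycles, has value $gs$. Let $k=\lfloor s/(4g)\rfloor$.

**Lemma 2.** *Remove from $B$ the endpoints of at most $k$ disjoint edges, and delete at most $k$ further edges at each remaining node. The remaining graph has a fractional perfect matching.*

*Proof.* By Hall's theorem on the bipartite double cover, it suffices that every nonempty node set $I$ has at least $|I|$ neighbors. If $I$ meets a part, it has at least $s-2k$ neighbors in each adjacent part.

Suppose that $I$ meets $j<g$ parts. Since $g$ is odd, these are adjacent to at least $j+1$ parts, and $(j+1)(s-2k)\ge js\ge|I|$.

Suppose that $I$ meets all parts. If it has more than $k$ nodes in each, every remaining node is a neighbor. Otherwise $|I|\le(g-1)s+k\le g(s-2k)$. □

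**Theorem 2.** *Let $k\ge1$. On this pool,*

*(a) every clearing tree that uses cycle and arc branching has size at least $(k/2)^k$;*

*(b) every clearing tree that uses subset branching has size at least $2^k$.*

*Proof.* We walk down the tree while maintaining a matching $M$ in $B$ and a set of *rejected* edges. An edge is *fresh* if it is not rejected and $M$ covers neither endpoint.

(a) Give the nodes independent uniform counters $t_v\in\{1,\dots,k\}$. At a branching on a cycle longer than two, take the 0-branch. Any other branching concerns an edge $uv$.

- If $uv$ is not fresh, take the 1-branch exactly when $uv\in M$.
- Otherwise, let it be the $i$th fresh edge queried at $u$ and the $j$th at $v$. If $i=t_u$ or $j=t_v$, add it to $M$ and take the 1-branch. If not, reject it and take the 0-branch.

An uncovered node has fewer than $k$ rejected edges. While $|M|\le k$, Lemma 2 extends $M$ to a solution of value $gs$ that satisfies all branching decisions. The walk thus meets no leaf, and we stop it when $|M|=k$.

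The path to a given stopping subproblem determines the $k$ disjoint edges of $M$ and their numbers $i$ and $j$. The walk stops there with probability at most $(2/k)^k$. Hence there are at least $(k/2)^k$ subproblems.

(b) We reject no edges. At a branching on a covered node, keep its arc in $M$, and at an isolated pair keep the idle option. At an uncovered node $v$ of $B$, consider the arcs from $v$ along fresh edges. If one child keeps all of them, take that child. Otherwise, choose either child and add to $M$ a fresh edge whose arc from $v$ it keeps. By Lemma 2, we make $k$ such choices without meeting a leaf. Different choices lead to different subproblems. □

The separation on these pools does not depend on the two extra options. The graph $B$ has a Hamiltonian cycle, so the optimum equals $gs-1$. If bounds are rounded down, having value $gs$ plays the role of feasibility. SOLVE then clears the pool with $K^{O(n)}$ subproblems by banning arcs alone.

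## 5. Hard Pools with Long Chains

We build pools from components through which two chains pass, either in parallel or crossed. We first show that subset branching finds it expensive to decide between these two possibilities. We then connect many components so that a constant fraction of them must be decided.

Composing a hard formula with a hard gadget is a standard method (e.g., Raz and McKenzie 1999). The switches defined below are the edge crossings used in lower bounds for distributed connectivity (see Pai and Pemmaraju 2019). The difficulty here is that a long cycle is not a column, so a component must at all times be covered by exactly two paths.

In this section $m$ exceeds a large absolute constant, $p=m+2$, and $d=m^{0.9}$. All implied constants are absolute.

### 5.1. Mixers

**Definition 7.** A *mixer* has two entries, two exits, and $m$ inner nodes. Its $p$ *tails* are the entries and inner nodes. Its $p$ *heads* are the inner nodes and exits. There is an arc from each tail to each head other than itself. A *routing* is a bijection $\sigma$ from tails to heads whose arcs form two disjoint entry–exit paths covering all inner nodes. Its *state* records which entry is joined to which exit.

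We regard the two paths as sequences of tails. At a given subproblem, let $S_v$ be the set of heads of the unbanned arcs out of $v$. A routing is *allowed* if $\sigma(v)\in S_v$ for all tails $v$.

**Definition 8.** A *switch* of an allowed routing is a pair $\{u,v\}$ of distinct tails with $\sigma(v)\in S_u$ and $\sigma(u)\in S_v$. *Applying* it exchanges $\sigma(u)$ and $\sigma(v)$. It is a *cross switch* if $u$ and $v$ lie on different paths.

Applying a cross switch gives an allowed routing in the other state.

The first lemma shows that routings with few switches are rare. Its proof uses conditioning to remove correlations, as in Raghavendra and Tan (2012).

**Lemma 3.** *For every constant $C$ and all sufficiently large $m$, a subproblem has at most $m^{0.96m}$ allowed routings with at most $Cm^{1.9}$ switches.*

*Proof.* Let $\mathcal F$ be this set, assumed nonempty, and let $\sigma$ be uniform in $\mathcal F$. Let $u,v,v_1,v_2,\dots$ be independent uniform tails. Put $Y_i=(v_j,\sigma(v_j))_{j\le i}$ and $\eta_i=H(\sigma(v)\mid v,Y_i)$, where $H$ is entropy in natural units. Then

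$$\eta_i-\eta_{i+1}=I(\sigma(u);\sigma(v)\mid u,v,Y_i).$$

Since $0\le\eta_i\le\ln p$, this mutual information is at most $(\ln p)/\sqrt p$ for some $i\le\sqrt p$. Fix that $i$. Subadditivity of entropy gives

$$\ln|\mathcal F|\le i\ln p+p\,\eta_i. \tag{2}$$

Let $P_v$ be the law of $\sigma(v)$ given $v$ and $Y_i$. The event that $\sigma(u)\in S_v$ and $\sigma(v)\in S_u$ has probability $O(m^{-0.1})$. By Pinsker's inequality, making the two values conditionally independent changes this probability by $o(m^{-0.1})$. Hence

$$\mathbb E\,[P_u(S_v)P_v(S_u)]=O(m^{-0.1}). \tag{3}$$

Put $\beta_{uv}=\sum_y\sqrt{P_u(y)P_v(y)}$. Only heads $y\in S_u\cap S_v$ contribute, so Cauchy–Schwarz gives $\beta_{uv}^2\le P_u(S_v)P_v(S_u)$. For fixed $Y_i$,

$$\mathbb E_{u,v}\,\beta_{uv}=\sum_y\Bigl(\mathbb E_v\sqrt{P_v(y)}\Bigr)^2\ge\frac1p\Bigl(\mathbb E_v\sum_y\sqrt{P_v(y)}\Bigr)^2\ge\frac1p\exp\bigl(\mathbb E_vH(P_v)\bigr).$$

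The last step uses Jensen's inequality, both for $\sum_y\sqrt{P(y)}\ge e^{H(P)/2}$ and for the average over $v$. Averaging over $Y_i$ shows that the left side of (3) is at least $(e^{\eta_i}/p)^2$. Thus $e^{\eta_i}=O(m^{0.95})$, and (2) completes the proof. □

### 5.2. Keeping a Mixer Undecided

A tree may try to ban all cross switches while leaving many switches within each path. The next lemma counters this. By moving whole segments between the paths, a few cross switches can be used to create many new ones.

**Lemma 4.** *Let $G$ be a graph whose edges are switches of an allowed routing, and let $X$ induce a subgraph of minimum degree at least $d$. Suppose that all but $d/100$ nodes of $X$ have at least $d/40$ neighbors on the other path. Then applying some $O(m^{0.7})$ disjoint edges of $G$ gives an allowed routing in which each node of $X$ has at least $d/10$ $G$-neighbors on each path.*

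*Proof.* Call the nonexceptional nodes of $X$ *good*. Cut the paths into $O(m^{0.4})$ *windows* of at most $w=\lceil m^{0.6}\rceil$ consecutive tails. We use the following Chernoff bound: a sum of independent variables in $[0,w]$ with mean $\mu$ is below $0.8\mu$ with probability at most $e^{-\mu/(50w)}$. For $\mu=\Omega(d)$, this permits a union bound over $O(m)$ events.

*Choosing the windows.* Declare each window *giving* or *receiving* by a fair coin. Fix an outcome in which

- each node of $X$ has at least $0.4d$ neighbors in $X$ that lie in giving windows, and
- each good node has at least $d/100$ neighbors in receiving windows of the other path.

In each giving window, mark every $\lceil m^{0.3}\rceil$th good node as a *post*. A *gap* is the stretch between consecutive posts of a window. There are $O(m^{0.7})$ posts and gaps. Let $k=\lceil400p/d\rceil=O(m^{0.1})$.

*Finding segments to move.* A *trade* is a pair of edges $\{u,v\},\{u',v'\}$ of $G$ such that

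- $u$ precedes $u'$, and both are posts of one giving window;
- $v$ precedes $v'$ on the other path, and $[v,v']$ has at most $k$ tails, all in receiving windows.

We call $[u,u']$ its *giving interval* and $[v,v']$ its *receiving interval*. Applying both switches exchanges the segments $(u,u']$ and $(v,v']$.

We collect trades with pairwise disjoint receiving intervals. Suppose that some giving window has $k$ gaps not yet covered by giving intervals, with left posts $u_1,\dots,u_k$ in path order. Exclude the receiving tails within distance $k$, along their path, of a giving window or an earlier receiving interval. Each earlier trade covered a new gap, so only $O(km^{0.7})=o(d)$ tails are excluded.

Number the tails of the other path in order. There are at least $kd/200\ge2p$ pairs $(i,j)$ such that $u_i$ is adjacent to a nonexcluded receiving tail in position $j$. The difference $j-i$ takes fewer than $2p$ values. Hence two pairs satisfy $0<j'-j=i'-i<k$. They form a trade that covers a new gap, and its receiving interval avoids all earlier ones.

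When this process ends, every giving window has fewer than $k$ uncovered gaps. Call a tail *movable* if it lies in a giving interval and is not a post. At most $d/100+O(m^{0.8})$ nodes of $X$ in giving windows are not movable. Each node of $X$ therefore has at least $0.38d$ movable neighbors.

*Moving the segments.* In each giving window, view the giving intervals as closed real intervals and keep a minimal subfamily with the same union. Order it from left to right. By minimality, the odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. Independently for each window, apply the odd trades, the even trades, or none, each with probability $1/3$.

All intervals involved are disjoint, so the result is an allowed routing. Each movable tail ends on either given path with probability at least $1/3$. Since $0.8\cdot0.38/3>1/10$, the Chernoff bound yields an outcome with the required property. □

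We now walk down a subset branching tree while *holding* an allowed routing. At a branching on a tail, the walk takes the child that keeps the held arc. A routing is *balanced* if its first path has $\lfloor m/2\rfloor$ inner nodes.

**Lemma 5.** *Suppose that the walk starts at the root with a balanced routing. There is a deterministic rule that changes the held routing at $O(m^{0.9})$ tails in total, keeps it allowed, and may at some point declare the mixer exhausted, such that*

*(a) up to and including that point, the held routing has a cross switch;*

*(b) at that point, it has $O(m^{1.9})$ switches.*

*Proof.* Call a tail *untouched* if its successor has never been changed. Let $G$ be the graph of current switches between untouched tails. This graph only loses nodes and edges. Its *core* is the largest node set that induces minimum degree at least $d$.

We proceed in phases. At the start of each phase we have a set $X$ of more than $d/2$ untouched tails that contains the core, and each node of $X$ has at least $d/20$ neighbors on each path. At the root, any two nonconsecutive tails form a switch, so we may take all tails.

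A phase ends once $G$ has lost $d^2/10^4$ edges during it. One branching removes fewer than $p$ edges. Through the end of the phase, fewer than $d/100$ nodes thus lose more than $d/40$ neighbors. All other nodes of $X$ keep at least $d/40$ neighbors on each path. This proves (a).

If the core is empty at the end of a phase, declare the mixer exhausted. Otherwise, apply Lemma 4 to the core, taking the first suitable set of switches in a fixed order. Only $O(m^{0.7})=o(d)$ tails are touched, so the untouched nodes of that core can serve as the next $X$.

There are $O(p^2/d^2)=O(m^{0.2})$ phases, so $O(m^{0.9})$ tails are ever touched. A graph with empty core has at most $dp$ edges, and each touched tail lies in fewer than $p$ switches. This proves (b). □

### 5.3. The Pool

We use the following known result on Tseitin formulas of cubic expanders (Urquhart 1987, Ben-Sasson and Wigderson 2001). There is a constant $\gamma>0$ such that, for every sufficiently large $r$ divisible by three, some unsatisfiable CNF formula $\Phi$ on $r$ variables has these properties:

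- each clause has three distinct variables;
- each literal occurs in exactly four clauses;
- no resolution refutation has width at most $\omega=\lfloor\gamma r\rfloor$.

Here the width of a refutation is the size of its largest clause.

Put $U=\lceil L/5\rceil$ and $m=\lfloor(L-4U-7)/6\rfloor$, so that $m=L/30-O(1)$. A *wire of delay $j$* is a directed path with $jU+1$ nodes. The entries of a mixer are the last nodes of its two input wires, and its exits are the first nodes of its two output wires. A *source* is a wire that starts at an unspecified donor. A *sink* is a wire whose last node has no out-arc. Wires have delay zero unless stated otherwise.

*Variable gadget.* A first mixer receives sources of delays 0 and 4. Its outputs lead to two sides, one for each literal of the variable. Each side has three mixers in series. The $i$th receives the wire from the preceding mixer and a source of delay $i$. One of its outputs is the $i$th *literal wire*, of delay $4-i$, and the other continues the series. The continuing output of the third mixer is the fourth literal wire. The four literal wires lead to the four clauses that contain the literal.

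*Clause gadget.* A first mixer receives two literal wires. Its outputs are a sink and a wire to a second mixer. The second mixer also receives the third literal wire, and its outputs are sinks of delays 0 and 1.

The pool has $R=\Theta(r)$ mixers and $n_0=\Theta(rL)$ nodes. A source–sink path uses at most seven wires and six mixers. Since $4U+7+6m\le L\le5U$, such a path is a chain exactly when its total delay is at most four.

**Lemma 6.** *No exchange covers all $n_0$ nodes.*

*Proof.* Suppose that one does. The mixers are arranged acyclically, so each cycle consists of inner nodes of one mixer. Each wire is therefore traversed by one chain, and the two chains that leave a mixer are the two that entered it.

Call a literal false if its side is entered by the chain from the source of delay 4. That chain can afford no further delay, so it takes the fourth literal wire. For $i\le3$, the chain from the source of delay $i$ then takes the $i$th literal wire. All four chains reach their clauses with delay four.

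Some clause has three false literals. One of its three chains takes the sink of delay 1 and is too long. □

Each gadget has *standard states* for its mixers, determined by the values of its variables. The false side of a variable gadget is routed as in the preceding proof. On the true side, the chain from the source of delay $i$ takes literal wire $i+1$, for $i=0,1,2,3$, and reaches its clause with delay three. For each satisfying assignment of a clause, we fix states that send the chain of a true literal to the sink of delay 1.

**Definition 9.** A partial assignment $\rho$ of $|\rho|\le\omega-3$ variables is *safe* if the restricted formula $\Phi|_\rho$ has no refutation of width at most $\omega-|\rho|$.

The empty assignment is safe. If $\rho$ is safe and $|\rho|<\omega-3$, then $\rho$ has a safe extension to any given variable $y$. Otherwise, restoring $y$ in the two refutations would derive the empty clause, or both $y$ and $\neg y$, from $\Phi|_\rho$ in width at most $\omega-|\rho|$.

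The next proof uses the connection between unit propagation and linear relaxations (Blair et al. 1986).

**Lemma 7.** *Let $\rho$ be safe. Consider a subproblem in which no arc of a wire is banned and chains may end at the last node of each sink. Suppose that each mixer satisfies one of the following:*

*(a) it has allowed routings in both states;*

*(b) $\rho$ assigns all variables of its gadget, and it has an allowed routing in the corresponding standard state.*

*Then the relaxation has a solution of value $n_0$.*

*Proof.* A conflict in unit propagation on $\Phi|_\rho$ would give a refutation of width at most three. Propagation therefore extends $\rho$ to an assignment under which each clause is satisfied or has at least two unassigned literals.

For each clause, choose a distribution on its satisfying assignments that agrees with this extension and makes each unassigned variable true with probability $1/2$. If the clause is already satisfied, use independent coins. Otherwise, give two unassigned literals opposite random values, and use an independent coin for a third.

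Fix one allowed routing for each available state of each mixer. For each clause, each assignment $\alpha$ in the support of its distribution, and each of its literal wires, form a source–sink path through that wire. The path follows the standard states for $\alpha$ in both the variable gadget and the clause gadget. Its delay is at most four, so it is a chain. Give it weight $\Pr(\alpha)$.

For each $\alpha$, the three paths cover the clause gadget exactly once. In a variable gadget, the eight standard paths for a given value cover the gadget exactly once, and each receives total weight equal to the probability of that value. Every node thus has load one, and no banned option is used. □

### 5.4. The Lower Bound

**Theorem 3.** *There are absolute constants $c,C,L_0>0$ such that, whenever $L\ge L_0$, $2\le K\le L$, and $n\ge CL$, some pool with $n$ nodes has no clearing subset branching tree of size less than $L^{cn}$.*

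*Proof.* Take the largest admissible $r$ with $n_0\le n$, so that $r=\Theta(n/L)$. Add isolated pairs to reach $n$ nodes. Let $t=\lfloor(\omega-3)/3\rfloor=\Theta(R)$, and consider a clearing tree.

Choose a balanced routing for each mixer. There are at least $(m!)^R$ such *initial tuples*. For each of them, walk down the tree and apply Lemma 5 to each mixer. At a branching on a wire node that is not an entry, keep the next arc of the wire, or the option $\mathrm{end}$ at the last node of a sink. Keep the isolated pairs idle.

We also maintain a safe assignment $\rho$, initially empty. When a mixer is exhausted, extend $\rho$ safely to the at most three variables of its gadget, breaking ties in a fixed way. If necessary, apply a cross switch to put the mixer in its standard state. Its routing is never changed again. It has $O(m^{1.9})$ switches from then on, since the last change creates at most $2p$ switches and later branchings create none.

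Stop when $t$ mixers are exhausted. Up to that point $|\rho|\le\omega-3$, and Lemmas 5–7 show that the relaxation exceeds the integer optimum by at least one. The walk therefore meets no leaf. Because the tree is finite, every initial tuple leads to a stop.

We now count. Fix the stopping subproblem and the set of exhausted mixers, for which there are at most $2^R$ choices. By Lemma 3, the number of possible final tuples is at most

$$\bigl(m^{0.96m}\bigr)^t\,(p!)^{R-t}.$$

An initial tuple differs from its final tuple at $O(m^{0.9})$ tails per mixer. Each final tuple thus arises from at most $m^{o(m)R}$ initial tuples. Both $m!$ and $p!$ equal $m^{m+o(m)}$, so the number of stopping subproblems is at least

$$\frac{(m!)^R}{2^R\,m^{o(m)R}\,m^{0.96mt}\,(p!)^{R-t}}=m^{0.04mt-o(m)R}.$$

Since $t=\Theta(R)$, this is at least $m^{0.03mt}$ once $L_0$ is large enough. Finally, $m=\Theta(L)$ and $mt=\Theta(n)$. □

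**Corollary 1.** *Fix $K\ge2$. There is a constant $C_K$ such that, for all $L\ge K$ and $n\ge C_KL$,*

$$T_{\mathrm{cycle}}(n,K,L)=2^{\Theta(n\log n)},\qquad T_{\mathrm{arc}}(n,K,L)=2^{\Theta(n\log n)},\qquad T_{\mathrm{subset}}(n,K,L)=2^{\Theta(n\log L)}.$$

*The implied constants depend only on $K$.*

*Proof.* Theorem 1 gives the upper bound for subsets. The lower bound follows from Theorem 3 for $L\ge L_0$ and from Theorem 2(b) for $L<L_0$. Theorem 2(a) gives the other two lower bounds.

For the other two upper bounds, branch on all columns, or on all arcs, in a fixed order, and stop at infeasible subproblems. Every feasible leaf has an integral optimum (for arcs, see Theorem 1 of Glorie et al. 2014). A feasible subproblem is determined by its depth and by its enforced columns or arcs, and the latter are described by one option per node. The depth and the number of descriptions are each at most $(n+1)^n$. □

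## 6. Conclusions

For a fixed cycle cap, we have determined the worst-case tree size of three branching schemes for kidney exchange, up to constant factors in the exponent. Moving from cycles to single arcs reduces the depth bound but leaves the worst-case size at $2^{\Theta(n\log n)}$. Moving to subsets of a donor's options reduces the size to $2^{\Theta(n\log L)}$, which is single-exponential for fixed caps. This advantage shrinks as chains grow. On the scale of Corollary 1, it disappears when $L$ is a fixed power of $n$.

These results concern the worst case. The constant $L_0$ is far above the caps used in practice, and we have not tested the rule of Section 3 on clinical data. The main question left open concerns general arc weights. Theorem 1 gives a single-exponential bound only when the number of weight classes is bounded, and we do not know whether $2^{O(n)}$ subproblems suffice for fixed caps and arbitrary weights.
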